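\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Nearly Tight Complexity Bounds for Saddle-Point Systems with Singular or Nearly Singular Leading Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, within one logarithmic factor, how many matrix--vector products with each block are needed to solve a saddle-point system with a positive semidefinite leading block to high accuracy. The answer depends on a principal angle and on the rank of that block. As the rank grows from its lowest possible value, the cost passes from the sum of two block condition measures to their product. The upper bounds use augmentation, and the lower bounds hold for all randomized algorithms. The bounds are worst-case and independent of the dimension. They assume exact arithmetic and known spectral parameters, which are subject to mild range restrictions.
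\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the cost of solving
\begin{equation}
\label{eq:sys}
\sK\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},
\qquad
\sK=\begin{bmatrix}A&B^T\\B&0\end{bmatrix}.
\end{equation}
Here $A$ is an $n\times n$ symmetric positive semidefinite matrix, $B$ is an $m\times n$ matrix of rank $m<n$, and $\sK$ is nonsingular. Bradley and Greif \cite{bg22} bounded the positive eigenvalues of $\sK$ in terms of a principal angle. They began with the \emph{lowest-rank} case, $\rank(A)=n-m$, and reached other ranks by dropping the bottom of the spectrum of $A$. They left the consequences for iterative solvers open. We ask how many products with $A$, $B$ and $B^T$ the best possible solver needs.

Scale the blocks so that $\|A\|,\|B\|\le1$. Fix numbers $a,b\ge8$, $0<s\le1/2$ and $0\le\nu\le\mu:=a^{-2}$, and an integer $r\ge0$. Let $\sC$ be the class of pairs $(A,B)$, of all sizes, with the following properties.
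\begin{itemize}
\item[(C1)] The singular values of $B$ lie in $[1/b,1]$.
\item[(C2)] $A$ has an invariant subspace $E$ with $\dim E\ge m-r$. Its eigenvalues lie in $[0,\nu]$ on $E$ and in $[\mu,1]$ on $E^\perp$.
\item[(C3)] All principal angles between $E$ and $\ker(B)$ have sine at least $s$.
\end{itemize}
After scaling, every system \eqref{eq:sys} belongs to such a class with $E=\ker(A)$ and $\nu=0$. Then $r$ may be taken to be the \emph{excess rank} $\rank(A)-(n-m)$. Dropping the $m$ smallest eigenvalues, as in \cite[Theorem 8]{bg22}, corresponds to $r=0$ with $\nu$ allowed to be positive.

To \emph{solve} \eqref{eq:sys} means to reach relative residual $\eps$. We assume throughout that $0<\eps\le1/\kappa$, where $\kappa=ab/s$, and we put $\ell=\log(1/\eps)$. Algorithms know the parameters of $\sC$ and work in exact arithmetic. Costs are worst-case over $\sC$ and over all right-hand sides.

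\paragraph{Contribution of this paper}
Write $[z]=\min\{a,\max\{1,z\}\}$ and define
\begin{equation}
\label{eq:Lambda}
t_\nu=\Big[\frac{\sqrt{\nu/\mu}}{s}\Big],\quad
t_r=\Big[\frac r\ell\Big],\quad
\bar r=\min\{r,a\ell\},\quad
\Lambda=t_\nu\ell+\bar r\log\frac{ea}{t_r}.
\end{equation}
Under the assumptions above, we show that the cost is governed by
$$
N_A=\frac as\,\ell\qquad\text{and}\qquad N_B=\frac bs\,\Lambda .
$$
\begin{itemize}
\item Every randomized algorithm needs $\Omega(N_A)$ products with $A$, even if it is given $B$. It needs $\Omega(N_B)$ products with $B$ or $B^T$, even if it is given $A$.
\item One deterministic algorithm attains both bounds within a factor $O(\log\kappa)$.
\item If $r=0$, both bounds are attained together within a constant factor. Taken separately, $N_A$ is always attained within a constant factor, and so is $N_B$ if $\nu\le\mu s^2$.
\end{itemize}
Up to factors logarithmic in $1/\eps$, the optimal number of products with $\sK$ is therefore
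$$
\frac1s\bigg(a+b\,\min\Big\{a,\ 1+r+\frac{\sqrt{\nu/\mu}}{s}\Big\}\bigg).
$$
This is $(a+b)/s$ in the lowest-rank case. Each further unit of rank adds $b/s$, until the cost reaches the order of $ab/s$.

The closest complexity result is that of Salim et al.\ \cite{sckr22}; see also \cite{sbblm17,kb24}. For positive definite $A$ they find the optimal counts for methods whose iterates stay in the span of the computed vectors. Applied after augmentation, their method gives $O(ab\ell/s)$ products with $B$ on $\sC$. Our bounds improve on this by a factor of up to $a$, and identify the cases in which it cannot be improved. Ideal augmentation preconditioners are known to benefit from a large nullity \cite{ggv06,gs07,bg22b}. Those results count outer iterations with exact inner solves, and our upper bound for $r=\nu=0$ follows by combining them with polynomial inner solves. The new results are the dependence on $r$ and $\nu$, an algorithm that is nearly optimal for both blocks at once, and the lower bounds.

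\paragraph{Notation}
Norms are Euclidean or spectral, and $\|v\|_M^2=v^TMv$. We write $\preceq$ for the semidefinite order, $D^+$ for the pseudoinverse, and $e_i$ for coordinate vectors. The orthogonal projector onto $\range(B^T)$ is $Q$, so that (C3) says $\|Qu\|\ge s\|u\|$ for $u\in E$. An \emph{$A$-product} is a product of $A$ with a vector, and a \emph{$B$-product} is a product of $B$ or $B^T$ with a vector. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A randomized algorithm must succeed with probability at least $2/3$ on every input.

\paragraph{Outline}
Section \ref{sec:aug} constructs the preconditioners and bounds their eigenvalues. Sections \ref{sec:upper} and \ref{sec:lower} contain the upper and lower bounds. Section \ref{sec:models} evaluates the parameters for two model problems, and Section \ref{sec:concl} concludes.

\section{Eigenvalue bounds using augmentation and regularization}
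\label{sec:aug}

Let $W$ be symmetric positive definite and $A_W=A+B^TWB$. As in \cite{gg03}, the system \eqref{eq:sys} is equivalent to
\begin{equation}
\label{eq:aug}
A_Wx+B^Ty=\tilde f:=f+B^TWg,\qquad Bx=g.
\end{equation}
A small example shows the difficulty in choosing $W$. If $A=\diag(1,\alpha)$, $B=[\,0\ \ 1\,]$ and $W=\gamma$, the preconditioned Schur complement is
$$
WBA_W^{-1}B^T=\frac{\gamma}{\alpha+\gamma}.
$$
In the lowest-rank case $\alpha=0$ it equals one, however small $\gamma$ is. If $\alpha=1$, it is about $\gamma$. We will see that a small $\gamma$ saves $B$-products in the solves with $A_W$. The price is up to one small eigenvalue for each unit of excess rank.

We need a standard consequence of Chebyshev iteration.

\begin{lemma}
\label{lem:cheb}
Let $M$ and $P$ be symmetric positive definite, with the eigenvalues of $PM$ in a known interval $[\alpha,\beta]$, $\alpha>0$. There is a symmetric matrix $X$ with $\frac12M^{-1}\preceq X\preceq M^{-1}$ that can be applied with $O(\sqrt{\beta/\alpha})$ products with $M$ and $P$.
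\end{lemma}

\begin{proof}
A scaled Chebyshev polynomial $q$ of degree $O(\sqrt{\beta/\alpha})$ has $q(0)=1$ and $|q|\le1/3$ on $[\alpha,\beta]$. Take $X=p(PM)P$ with $p(\lambda)=3(1-q(\lambda))/(4\lambda)$.
\end{proof}

Choose $t\in[t_\nu,a]$. We augment with weight $\gamma$ and regularize with weight $\tau$, where
$$
\gamma=t^2\mu\in[\mu,1],\qquad \tau=\gamma s^2 .
$$
The ratio of the two weights is set by the principal angle. Lemma \ref{lem:cheb}, applied to $BB^T$, gives a matrix $W$ that costs $O(b)$ $B$-products and satisfies
\begin{equation}
\label{eq:W}
\tfrac\gamma2(BB^T)^{-1}\preceq W\preceq\gamma(BB^T)^{-1},
\qquad
\tfrac\gamma2Q\preceq B^TWB\preceq\gamma Q .
\end{equation}
Such polynomial weights appear in \cite{sbblm17,sckr22}. The nesting in the next proof is a linear form of gradient sliding \cite{lo22}. By one \emph{work unit} we mean $O(a/(ts))$ $A$-products together with $O(b/s)$ $B$-products.

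\begin{theorem}
\label{thm:eig}
Let $(A,B)\in\sC$ and $t\in[t_\nu,a]$. There is a symmetric positive definite matrix $G$, which can be applied in one work unit, with the following properties.
\begin{itemize}
\item[(i)] The eigenvalues of $GA_W$ lie in $[1/(22t^2),1]$.
\item[(ii)] With $S=BGB^T$, the eigenvalues of $WS$ lie in $[\gamma/12,1]$, and at most $r$ of them are below $1/12$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:cheb} gives a matrix $P$ between $\frac12(A+\gamma I)^{-1}$ and $(A+\gamma I)^{-1}$ that costs $O(a/t)$ $A$-products. The matrix $M=A_W+\tau I$ satisfies
$$
s^2(A+\gamma I)\preceq M\preceq2(A+\gamma I),
$$
so the eigenvalues of $PM$ lie in $[s^2/2,2]$. A second use of the lemma gives $G$ with $\frac12M^{-1}\preceq G\preceq M^{-1}$. It needs $O(1/s)$ products with $P$ and $M$, which is one work unit.

For (i), we bound $A_W$ from below in the manner of \cite[Section 3]{bg22}. Write $x=u+v$ with $u\in E$ and $v\perp E$. Then $s\|u\|\le\|Qu\|\le\|Qx\|+\|v\|$. Hence $s\|x\|\le\|Qx\|+2\|v\|$, and
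\begin{equation}
\label{eq:coercive}
x^TA_Wx\ge\frac\mu2\big(\|v\|^2+\|Qx\|^2\big)\ge\frac{\mu s^2}{10}\|x\|^2 .
\end{equation}
Thus $A_W\preceq M\preceq(1+10t^2)A_W$, which gives (i).

For (ii), $M\succeq B^TWB$ implies $S\preceq W^{-1}$. Also $M\preceq3I$, so $S\succeq\frac16BB^T\succeq\frac\gamma{12}W^{-1}$. This proves (ii) when $t=a$, because then $\gamma=1$. If $t<a$, then $t\ge t_\nu$ implies $\nu\le\tau$. Recall that
$$
w^T(BM^{-1}B^T)^{-1}w=\min\{x^TMx:\ Bx=w\}.
$$
For $w=Bu$ with $u\in E$, we obtain from (C3) and \eqref{eq:W}
$$
w^TS^{-1}w\le2u^TMu\le2\big(2\tau\|u\|^2+\gamma\|Qu\|^2\big)
\le6\gamma\|Qu\|^2\le12\,w^TWw .
$$
These vectors $w$ form a subspace of dimension at least $m-r$. The Courant--Fischer theorem completes the proof.
\end{proof}

We will pass freely between several norms. By \eqref{eq:W} and \eqref{eq:coercive}, the matrices $W$, $A_W$, $G$, $S$ and their inverses have norm at most $\kappa^{O(1)}$. Moreover,
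\begin{equation}
\label{eq:Kinv}
\|\sK^{-1}\|\le\kappa^3 .
\end{equation}
Indeed, for a right-hand side of norm one, write $x=B^+g+z$ with $z\in\ker(B)$. Then \eqref{eq:coercive} gives $\|z\|\le10(1+b)a^2/s^2$, while $\|y\|\le b(1+\|x\|)$ and $\kappa\ge128$. Since $\log\kappa\le\ell$, a factor $\kappa^{O(1)}$ in a tolerance changes $\ell$ by only a constant factor.

\section{Augmentation-based upper bounds}
\label{sec:upper}

We first treat the cases in which a single Krylov iteration suffices. The general case, in Section \ref{sec:general}, requires a preconditioner that improves as the computation proceeds.

\subsection{Bounds when $r=0$ or $\nu\le\mu s^2$}

We use the block diagonal preconditioner of \cite{ggv06,gs07} with polynomial inner solves. Isolated eigenvalues are handled as in \cite{al86}.

\begin{theorem}
\label{thm:minres}
Preconditioned MINRES, applied to \eqref{eq:aug}, solves \eqref{eq:sys} on $\sC$ at the following costs.
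\begin{itemize}
\item[(i)] If $r=0$, the choice $t=t_\nu$ uses $O(N_A)$ $A$-products and $O(N_B)$ $B$-products.
\item[(ii)] If $\nu\le\mu s^2$, the choice $t=1$ uses $O(a\Lambda/s)$ $A$-products and $O(N_B)$ $B$-products.
\item[(iii)] In all cases, the choice $t=a$ uses $O(N_A)$ $A$-products and $O(ab\ell/s)$ $B$-products.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:cheb} and Theorem \ref{thm:eig}(i) give a matrix $G'$ with $\frac12A_W^{-1}\preceq G'\preceq A_W^{-1}$ that costs $O(t)$ work units. Note that $G'\succeq G/2$. Symmetric preconditioning with $\diag(G',W)$ yields a matrix
$$
\begin{bmatrix}\hat A&\hat B^T\\\hat B&0\end{bmatrix},\qquad \tfrac12I\preceq\hat A\preceq I .
$$
The singular values of $\hat B=W^{1/2}B(G')^{1/2}$ satisfy $\gamma/24\le\sigma_i^2\le1$, and at most $r$ of them have $\sigma_i^2<1/24$.

If $\hat A$ is replaced by $\alpha I$, the eigenvalues become $\alpha$ and $\frac12(\alpha\pm\sqrt{\alpha^2+4\sigma_i^2})$. We compare with $\alpha=\frac12$ and $\alpha=1$ by monotonicity of eigenvalues. This shows that $n$ eigenvalues lie in $[\frac12,2]$, and that the other $m$ lie in the respective intervals $[-1,-\sigma_i^2/2]$. So all eigenvalues satisfy $1/48\le|\lambda|\le2$, except for at most $r$ \emph{outliers} in $(-1/48,-\gamma/48]$.

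It suffices to find a polynomial that equals one at zero and has modulus at most $\delta=\eps\kappa^{-O(1)}$ on the spectrum. In cases (i) and (iii) there are no outliers, and we take $(1-\lambda^2/4)^j$ with $j=O(\ell)$. The cost is $O(t\ell)$ work units, as claimed.

In case (ii), put $\eta=t_r^2/(48a^2)$. Let $q_1$ be the product of the factors $1-\lambda/\lambda_i$ over the outliers $\lambda_i\le-\eta$. There are no such outliers if $t_r=a$, so $\deg q_1\le\bar r$. We have $|q_1|\le1$ on $[-\eta,0]$ and $|q_1|\le(3/\eta)^{\bar r}$ on $[-2,2]$.

If $t_r=1$, no outliers remain and we set $q_2=1$. Otherwise $t_r\ell=\bar r$, and the remaining outliers lie in $[-\eta,-\eta/t_r^2]$. Let $q_2$ be the Chebyshev polynomial of this interval, scaled so that $q_2(0)=1$. A degree $k=O(\bar r)$ makes $|q_2|\le\delta$ on the interval. Its roots are at least as large in modulus as the Chebyshev nodes of $[-\eta,0]$, whose product has modulus $2(\eta/4)^k$. Hence $|q_2|\le(12/\eta)^k$ on $[-2,2]$.

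The polynomial $q_1q_2(1-\lambda^2/4)^j$ is now small enough on the whole spectrum for some $j=O(\ell+\bar r\log(12/\eta))=O(\Lambda)$. MINRES therefore needs $O(\Lambda)$ iterations, each costing $O(1)$ work units.
\end{proof}

\subsection{Bounds for general $r$ and $\nu$}
\label{sec:general}

When $r$ is large, choice (ii) wastes $A$-products and choice (iii) can waste $B$-products. An intermediate $t$ leads to an outer iteration of length $O(t\ell)$, with one solve with $S$ in each step. We must avoid paying for the small eigenvalues of $WS$ in every one of these solves.

The next lemma pays for them only once. It uses the symmetric rank-one quasi-Newton update, which is an established way to improve preconditioners \cite{bmm20}. Determinants have been used to measure the progress of such updates in \cite{bn89,rn21}.

\begin{lemma}
\label{lem:recycle}
Let $S$ and $W$ be as in Theorem \ref{thm:eig}, and let $0<\delta\le1/2$. Consider $N$ systems with matrix $S$, in which each right-hand side may depend on the earlier solutions. They can all be solved to relative residual $\delta$ in the $W$-norm with
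$$
O\big(N\log(1/(\gamma\delta))+r\log(1/\gamma)\big)
$$
products with $S$ and $W$.
\end{lemma}

\begin{proof}
We maintain a matrix $H$, stored as $W$ plus rank-one terms, and keep it from one system to the next. Initially $H=W$. Given the current residual $d$, a step adds $z=Hd$ to the approximate solution and forms the new residual $d'=d-Sz$. The step is \emph{good} if $\|d'\|_H^2\le\frac{23}{24}\|d\|_H^2$. If it is not good, we also replace $H$ by
$$
H'=H+\frac{ww^T}{w^TSz},\qquad w=Hd'=(S^{-1}-H)Sz .
$$

For the analysis, change variables so that $W=I$. We claim that $I\preceq H\preceq S^{-1}$ at all times. Assume this before a step, and put $F=H^{1/2}SH^{1/2}$ and $v=H^{1/2}d$. Then $0\prec F\preceq I$ and
$$
\|d'\|_H^2=v^T(I-F)^2v\le\|v\|^2=\|d\|_H^2 .
$$
If the step is not good, then
$$
0<w^TSz=v^T(I-F)Fv\le\|v\|^2-\|d'\|_H^2<\tfrac1{24}\|v\|^2 .
$$
Thus $H'\succeq H$. The Cauchy--Schwarz inequality for the semidefinite matrix $S^{-1}-H$ gives $H'\preceq S^{-1}$, which proves the claim. Furthermore,
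$$
\chi:=\frac{\det H'}{\det H}=1+\frac{\|d'\|_H^2}{w^TSz}>24,\qquad H'\preceq\chi H .
$$

After $j$ updates, $H-I$ has rank at most $j$. The eigenvalues of $H$ are bounded by those of $S^{-1}$, so Theorem \ref{thm:eig}(ii) gives
$$
24^j\le\det H\le12^j\gamma^{-r}.
$$
There are therefore at most $r\log_2(1/\gamma)$ updates in all, and $\log\det H=O(r\log(1/\gamma))$.

A system with right-hand side $d_0$ starts with $\|d\|_H^2\le(12/\gamma)\|d_0\|^2$, and it is solved once $\|d\|_H^2\le\delta^2\|d_0\|^2$. A good step multiplies $\|d\|_H^2$ by at most $23/24$. Any other step multiplies it by at most $\chi$. Over all $N$ systems, the product of the factors $\chi$ is the final value of $\det H$. The bound on the number of steps follows.
\end{proof}

We combine the lemma with a projected iteration \cite{ghn01} of second-order Richardson type \cite{go88}.

\begin{theorem}
\label{thm:upper}
A deterministic algorithm solves \eqref{eq:sys} on $\sC$ with $O(N_A\log\kappa)$ $A$-products and
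$$
O\Big(\frac bs\,(t_\nu\ell+\bar r)\log\kappa\Big)=O(N_B\log\kappa)
$$
$B$-products.
\end{theorem}

\begin{proof}
Take $t=\max\{t_\nu,t_r\}$. We describe a cycle that reduces the residual of \eqref{eq:sys} by the factor $1/\kappa$. Normalize the right-hand side to have norm one, and suppose at first that solves with $S$ are exact. If the columns of $Z$ form a basis of $\ker(B)$, then
$$
\Pi:=G-GB^TS^{-1}BG=Z(Z^TG^{-1}Z)^{-1}Z^T .
$$
With $\rho=1-1/(5t)$, compute
\begin{align*}
x_{-1}=x_0&=GB^TS^{-1}g,\\
x_{j+1}&=x_j+\Pi(\tilde f-A_Wx_j)+\rho^2(x_j-x_{j-1}),\qquad 0\le j<k,\\
y_k&=S^{-1}BG(\tilde f-A_Wx_k).
\end{align*}

The matrix $\Pi A_W$ is self-adjoint in the $A_W$-inner product, and its range is $\ker(B)$. By Theorem \ref{thm:eig}(i), its nonzero eigenvalues lie in $[1/(22t^2),1]$. Since $\Pi B^T=0$, the solution satisfies $\Pi(\tilde f-A_Wx)=0$. The component of $x_j-x$ that belongs to an eigenvalue $\lambda$ thus obeys a recurrence with characteristic polynomial
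$$
\zeta^2-(1+\rho^2-\lambda)\zeta+\rho^2 .
$$
For $\lambda\ne0$ both roots have modulus $\rho$, because $(1-\rho)^2\le\lambda\le(1+\rho)^2$. As $x_0-x\in\ker(B)$, it follows that
$$
\|x_j-x\|_{A_W}\le(2j+1)\rho^j\|x_0-x\|_{A_W}.
$$
Also $y_k-y=S^{-1}BGA_W(x-x_k)$. So $k=O(t\log\kappa)$ steps give a residual of at most $1/(2\kappa)$.

Now let each solve with $S$ have relative residual $\delta$, and denote the computed iterates by $\hat x_j$. Step $j$ is perturbed by at most $\kappa^{O(1)}\delta(1+\|\hat x_j\|)$, and similar bounds hold for the initial and final solves. For $\lambda=0$ the characteristic roots are $1$ and $\rho^2$. All roots therefore have modulus at most one, and each perturbation is amplified by at most $2k+1$ in the $A_W$-norm. Consequently
$$
\|\hat x_j-x_j\|\le k^2\kappa^{O(1)}\delta\,\big(1+\max_{i<j}\|\hat x_i\|\big).
$$
Both $k$ and the exact iterates are bounded by $\kappa^{O(1)}$. By induction on $j$, the choice $\delta=\kappa^{-C}$, with a large enough absolute constant $C$, keeps the final residual below $1/\kappa$.

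We apply $\lceil\ell/\log\kappa\rceil$ cycles, each to the residual left by the preceding one. This requires $O(t\ell)$ solves with the same matrix $S$. By Lemma \ref{lem:recycle}, the total cost is
$$
O\big(t\ell\log\kappa+r\log(a/t)\big)
$$
work units. Either $t=a$ or $r\le t\ell$, so this is $O(t\ell\log\kappa)$. Finally, $t\ell\le t_\nu\ell+\bar r$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Our examples are sparse systems whose solutions are not negligible far from the support of the right-hand side. This is the classical way to obstruct Krylov methods \cite{ny83,sbblm17}. We first show that it also obstructs randomized algorithms.

\subsection{Reduction to sparse examples}

Chewi et al.\ \cite{cdlln24} reduced adaptive algorithms for a randomly rotated matrix to block Krylov methods; see also \cite{dem26}. We adapt this idea to several blocks. Taking many copies of an example would multiply its excess rank, so we enlarge it with a generic system of excess rank zero.

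Let $V_0,\dots,V_d$ be coordinate spaces, and let $D_i:V_0\to V_i$, $1\le i\le d$, be matrices. Their \emph{graph} has the coordinates of these spaces as vertices, and one edge for each nonzero entry. A \emph{word} is a formal composable product of the $D_i$ and $D_i^T$. The identity of each space is a word of length zero. We call $(D_i)$ \emph{$N$-generic} if words of length at most $N$ with the same domain and codomain give linearly independent matrices.

Once all dimensions are large enough, $N$-generic tuples are dense. Failure is an algebraic condition, so it suffices to give one example, which can then be extended by zeros. For each word $w$ of length at most $N$, take a tuple of zero--one matrices whose graph is a path that spells $w$. Among words no longer than $w$, only $w$ has a nonzero entry leading from the first vertex of this path to the last. The direct sum of these tuples is $N$-generic, as we see by looking at a longest word in a supposed linear relation.

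\begin{lemma}
\label{lem:hide}
Let $\mathbf e$ be a coordinate vector of one of the spaces $V_i$. Let $v\in V_0$ have an entry $v_j\ne0$ at distance greater than $N$ from $\mathbf e$ in the graph of $(D_i)$. Let $(\tilde D_i)$ be the direct sum of $(D_i)$ and $L$ copies of an $N$-generic tuple $(D_i')$, and extend $\mathbf e$ and $v$ by zeros. Let $U=\diag(U_0,\dots,U_d)$ have independent, uniformly distributed orthogonal blocks.

Suppose that an algorithm receives $U\mathbf e$ and makes at most $N$ products with the matrices $U_i\tilde D_iU_0^T$ and their transposes. The probability that it returns a vector within $|v_j|/2$ of $U_0v$ tends to zero as $L\to\infty$, uniformly over all algorithms.
\end{lemma}

\begin{proof}
Fix the internal randomness of the algorithm. A product has three stages: multiply by a block of $U^T$, then by some $\tilde D_i$ or $\tilde D_i^T$, then by a block of $U$. At the end we also multiply the output by $U_0^T$, and call the result $\hat v$.

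We reveal each $U_i$ only as needed. At any time it is known on a subspace $X_i$, and its restriction to $X_i^\perp$ is conditionally uniform. Multiplying a vector by $U_i^T$ gives an element of $X_i$ plus a multiple of a uniform unit vector in $X_i^\perp$. We generate this unit vector by projecting and normalizing a fresh standard Gaussian vector $\xi$. The subspace $X_i$ then grows by at most the span of $\xi$. Multiplying a vector by $U_i$ adds only that vector to $X_i$.

Draw $N+1$ independent Gaussian vectors in each space in advance. By induction, $\hat v=v'+v''$, where $v'$ is a combination of words of length at most $N$ applied to $\mathbf e$, and $v''$ is a combination of such words applied to the Gaussian vectors. The vector $v'$ vanishes at coordinate $j$ and on the added copies. So $\|\hat v-v\|\le|v_j|/2$ implies
\begin{equation}
\label{eq:event}
\|v''_{\rm add}\|\le|v_j|/2\le|v''_j|,
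\end{equation}
where $v''_{\rm add}$ is the part of $v''$ in the added copies.

The number of vectors $w\xi$ available to form $v''$ does not depend on $L$. By the law of large numbers, the Gram matrix of their added parts, divided by $L$, converges in probability. The limiting entry for $w\xi$ and $w'\xi'$ is $\operatorname{tr}(w(D')^Tw'(D'))$ if $\xi=\xi'$, and zero otherwise. By genericity, the limit is positive definite. The $j$th entries of the vectors $w\xi$ have a distribution that does not depend on $L$. Hence the supremum of $|v''_j|/\|v''_{\rm add}\|$ over all nontrivial combinations tends to zero in probability, and so does the probability of \eqref{eq:event}.
\end{proof}

Put $h=b/(8s)$, so that $h\ge2$. Our examples have the form
\begin{equation}
\label{eq:form}
B^T=\begin{bmatrix}D_1\\D_2\\D_3\\I/b\end{bmatrix},\qquad
A=\diag(0,\ \nu I,\ \mu I,\ I),\qquad
D:=\begin{bmatrix}D_1\\D_2\end{bmatrix},
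\end{equation}
with conforming partitions. The second or third block may be absent. We require that $D$ have full row rank and at least $m-r$ rows, and that
\begin{equation}
\label{eq:adm}
\|D\|\le0.9,\qquad\|D^+\|^2\le24h^2,\qquad\|D_3\|\le1/b .
\end{equation}

\begin{lemma}
\label{lem:reduce}
A pair satisfying these requirements belongs to $\sC$. Suppose that the right-hand side is, up to sign, a vertex of the graph of $(D_i)$. Suppose also that the solution $y$ has an entry of modulus at least $\eps^{C}$ at distance $\Delta$ from that vertex, where $C$ is an absolute constant. Then every randomized algorithm for $\sC$ needs $\Omega(\Delta)$ $B$-products, even if it is given $A$.
\end{lemma}

\begin{proof}
We have $b^{-2}I\preceq BB^T\preceq(0.81+2b^{-2})I$, which gives (C1). Let $E$ be spanned by the coordinates of the first two blocks, so that (C2) holds. For nonzero $u\in E$, put $w=D^+u$. Then
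\begin{equation}
\label{eq:angle}
\|Qu\|\ge\frac{u^TB^Tw}{\|B^Tw\|}\ge\frac{\|u\|}{\sqrt{1+48h^2/b^2}}
=\frac{\|u\|}{\sqrt{1+3/(4s^2)}}\ge s\|u\|,
\end{equation}
because $s\le1/2$. This is (C3).

Suppose that an algorithm uses at most $N_0$ $B$-products. Then $N_0\ge1$, since no single answer works for both $B$ and $-B$ when $f=0$ and $g\ne0$. Run the algorithm $C'=\lceil C\rceil+4$ times, each time on the current residual. With probability at least $(2/3)^{C'}$ the final residual is at most $\eps^{C'}$. By \eqref{eq:Kinv}, the error is then at most $\eps^C/2$. This procedure needs $N=O(N_0)$ products with the $D_i$ and $D_i^T$.

Choose an $N$-generic tuple $(D_i')$ in which $D'$ is square and close to $I/2$, and $D_3'$, if present, is close to zero. Adding copies of it preserves \eqref{eq:adm} and the required number of rows. The rotations of Lemma \ref{lem:hide} preserve them too. They leave $A$ unchanged, and they turn the solution $y$ into $U_0y$. If $N<\Delta$, that lemma gives a contradiction for large $L$.
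\end{proof}

We will also use a bound for tridiagonal matrices. Let $T$ be a positive definite tridiagonal matrix of order $k$, with off-diagonal entries $-1$ and diagonal entries at most $2+\omega$, where $\omega>0$. Then $T^{-1}$ has nonnegative entries, and
\begin{equation}
\label{eq:tri}
(T^{-1})_{k1}=\frac1{\det T}\ge\frac{e^{-k\sqrt\omega}}{k+1}.
\end{equation}
To see this, write $2+\omega=2\cosh\vartheta$, so that $0<\vartheta\le\sqrt\omega$. Raising the diagonal to $2+\omega$ can only increase the determinant, which then equals $\sinh((k+1)\vartheta)/\sinh\vartheta\le(k+1)e^{k\vartheta}$.

\subsection{Bounds that hold already when $r=0$}

Let $J$ be the lower shift matrix of order $k$, and let $q=1-1/h\ge e^{-2/h}$. Each of $a$, $b$, $h$ and $\ell$ is at most $1/\eps$, so polynomial factors in these quantities are harmless in Lemma \ref{lem:reduce}.

\begin{theorem}
\label{thm:low0}
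Every randomized algorithm for $\sC$ needs $\Omega(a\ell/s)$ $A$-products, even if it is given $B$. It needs $\Omega(b\,t_\nu\ell/s)$ $B$-products, even if it is given $A$.
\end{theorem}

\begin{proof}
\emph{$B$-products when $t_\nu<2$.} In \eqref{eq:form}, take $D_1=(I-qJ)/3$ and omit $D_2$ and $D_3$. Then $\|D\|\le2/3$ and $\|D^{-1}\|\le3h$. For $f=(e_1,0)$ and $g=0$ we have $Dy=e_1$, so $y_i=3q^{i-1}$. With $k=\lceil h\ell\rceil$ this gives $y_k\ge\eps^2$. Lemma \ref{lem:reduce} yields the bound $\Omega(h\ell)$.

\emph{$B$-products when $t_\nu\ge2$.} Now $\nu>0$. Write $y=(y',y'')\in\mathbb R^k\times\mathbb R^k$, let $F=I-J$, and take
$$
D_1=\tfrac13\begin{bmatrix}F&-I/h\end{bmatrix},\qquad
D_2=\tfrac13\begin{bmatrix}I/h&F^T\end{bmatrix},\qquad
D_3=\tfrac1b\begin{bmatrix}0&I\end{bmatrix}.
$$
The matrix $D$ is square, and $9D^TD=\diag(F^TF,FF^T)+h^{-2}I$. So \eqref{eq:adm} holds.

Take $f=0$ and $g=-(e_1,0)$. Eliminating $x$ from \eqref{eq:sys} shows that $y$ minimizes
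\begin{equation}
\label{eq:energy}
\tfrac12\big(\nu^{-1}\|D_2y\|^2+\mu^{-1}\|D_3y\|^2+b^{-2}\|y\|^2\big)+g^Ty
\quad\text{subject to }D_1y=0 .
\end{equation}
The constraint says that $y''=hFy'$. With $\Theta=h^2F^TF$, we find $(a/b)^2\phi(\Theta)y'=e_1$, where
$$
\phi(\lambda)=\beta(1+\lambda)^2+\lambda+\mu(1+\lambda),\qquad
\beta=\frac{64\mu s^2}{9\nu}\le\frac{64}{9t_\nu^2}<2 .
$$
Since $\phi(-1)<0<\phi(0)$, we can write $\phi(\lambda)=\beta(\lambda+\omega_1)(\lambda+\omega_2)$ with $0<\omega_1<1<\omega_2$. The equation $\phi(-\omega_1)=0$ gives $\omega_1\le\beta+\mu\le9/t_\nu^2$. The linear coefficient of $\phi$ gives $\beta\omega_2\le6$.

Both matrices $(\Theta+\omega_iI)^{-1}$ have nonnegative entries, and the $(1,1)$ entry of the second is at least $1/(2h^2+\omega_2)$. Applying \eqref{eq:tri} to $h^{-2}(\Theta+\omega_1I)$, we obtain
$$
y'_k\ge\frac{b^2}{a^2}\cdot\frac1{4h^2+6}\cdot\frac{e^{-3k/(ht_\nu)}}{h^2(k+1)} .
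$$
For $k=\lceil ht_\nu\ell\rceil$ this is at least $\eps^{O(1)}$. The entry is at distance at least $k-1$ from the right-hand side, so Lemma \ref{lem:reduce} gives $\Omega(ht_\nu\ell)$.

\emph{$A$-products.} We exchange the roles of the blocks. For this part only, let $h=a/(8s)$, $q=1-1/h$ and $k=\lceil h\ell\rceil$. Set
$$
D=(I-qJ)/3,\qquad R=\begin{bmatrix}D&I/a\end{bmatrix},\qquad
A=R^TR,\qquad B=\begin{bmatrix}0&I\end{bmatrix}.
$$
Then $A$ has rank $n-m$, and its nonzero eigenvalues lie in $[\mu,1]$. The calculation \eqref{eq:angle}, with $R$, $D^T$ and $a$ in place of $B$, $D$ and $b$, shows that the smallest angle between $\ker(B)$ and $\ker(R)=\ker(A)$ has sine at least $s$. So $(A,B)\in\sC$.

For $f=(e_1,0)$ and $g=0$ we have $x=(x',0)$ and $D^TDx'=e_1$. Hence $x'_k=9q^{k-1}\ge\eps^2$. We now repeat the last two paragraphs of the proof of Lemma \ref{lem:reduce} with the single matrix $D$. Its rotations leave $B$ unchanged, and an $A$-product costs one product with each of $D$ and $D^T$. At least one $A$-product is necessary, as the pairs $A=\diag(\alpha,0)$, $B=[\,0\ \ 1\,]$ with $\alpha\in\{\frac12,1\}$ show. The resulting bound is $\Omega(k)=\Omega(a\ell/s)$.
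\end{proof}

\subsection{Bounds when $r>0$}

It remains to charge for the excess rank. We build a chain of up to $r$ segments, each of which uses one unit of rank. Adjacent segments are coupled only through exponentially small tails. The small eigenvalue $\mu$ amplifies this coupling, which allows long segments without a rapid decay of the solution from one segment to the next.

\begin{theorem}
\label{thm:low}
Every randomized algorithm for $\sC$ needs $\Omega(N_B)$ $B$-products, even if it is given $A$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:low0}, it suffices to prove the bound $\Omega(h\bar r\log(ea/t_r))$. If $r\le1$, that theorem already gives it, since $\log(ea)\le\ell$. So let $r\ge2$, and put
$$
p=\lfloor\bar r\rfloor\ge2,\qquad k=\Big\lceil\frac h2\log\frac{ea}{t_r}\Big\rceil .
$$

The coordinates of $y$ are divided into $p$ segments. A segment has a center and two arms, left and right. Denote the center by $v_0$ and the coordinates of one arm by $v_1,\dots,v_k,z$. This arm contributes to $D_1$ the rows
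$$
\tfrac13(v_i-qv_{i-1})\quad(1\le i\le k),\qquad\tfrac13\big(z/\sqrt h-v_k\big).
$$
There is no block $D_2$. If $z_j^-$ and $z_j^+$ are the left and right ends of segment $j$, the rows of $D_3$ are
$$
\frac{z_j^+-z_{j+1}^-}{\sqrt2\,b},\qquad1\le j<p .
$$

We verify \eqref{eq:adm}. The matrix $D=D_1$ has one row for each coordinate that is not a center, hence $m-p\ge m-r$ rows. Splitting each row into its two terms gives $\|D\|\le(1+\sqrt2)/3<0.9$. Clearly $\|D_3\|=1/b$. To solve $Dy=u$, set the centers to zero and substitute outward. On an arm with data $\tilde u\in\mathbb R^{k+1}$, this gives
$$
\|(v_1,\dots,v_k)\|\le3h\|\tilde u\|,\qquad
z=3\sqrt h\Big(\tilde u_{k+1}+\sum_{i=1}^kq^{k-i}\tilde u_i\Big).
$$
Thus $z^2\le9h(1+h)\|\tilde u\|^2$. So $D$ has full row rank, and $\|D^+\|^2\le9h^2+9h(1+h)\le24h^2$.

The kernel of $D$ has an orthogonal basis $\varphi_1,\dots,\varphi_p$, where $\varphi_j$ is supported on segment $j$ and has $v_i=q^i$ and $z=\sqrt h\,q^k$ on both arms. These vectors have a common squared norm $n_\varphi\le5h$.

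Let $f=0$, and let $-g$ be the coordinate vector of the first center. As before, $y$ solves \eqref{eq:energy}, now without the term in $D_2$. Writing $y=\sum_jc_j\varphi_j$, we obtain
$$
\frac{a^2hq^{2k}}{2b^2}\,(T_0+\omega I)\,c=e_1,\qquad
\omega=\frac{2n_\varphi}{a^2hq^{2k}}\le\frac{10}{a^2q^{2k}},
$$
where $T_0$ is the graph Laplacian of a path with $p$ vertices. Our choice of $k$ gives $q^k\ge t_r/(e^2a)$, so $\sqrt\omega\le24/t_r$. Since $p\le\bar r\le t_r\ell$, it follows from \eqref{eq:tri} that
$$
c_p\ge\frac{2b^2}{a^2h}\cdot\frac{e^{-24\ell}}{p+1}\ge\eps^{O(1)} .
$$
The number $c_p$ is the entry of $y$ at the last center. Its distance from the first center is at least $2k(p-1)\ge\frac13h\bar r\log(ea/t_r)$. Lemma \ref{lem:reduce} completes the proof.
\end{proof}

A product with $\sK$ can be formed from one $A$-product and two $B$-products. Conversely, it can supply a product of either kind. Theorems \ref{thm:minres}, \ref{thm:upper}, \ref{thm:low0} and \ref{thm:low} therefore give the following result.

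\begin{corollary}
Let $a,b\ge8$, $s\le1/2$ and $\eps\le1/\kappa$. The least number of products with $\sK$ that suffices to solve \eqref{eq:sys} on $\sC$ is $\Omega(N_A+N_B)$ and $O((N_A+N_B)\log\kappa)$. If $r=0$, it is of exact order
$$
\frac{a+b\,t_\nu}{s}\,\log\frac1\eps .
$$
\end{corollary}

\paragraph{Remark.}
For $r=0$, the eigenvalue inclusions that \cite[Lemma 2.1]{rw92} and \cite[Theorem 8]{bg22} give for the class $\sC$ do not depend on $\nu$. The cost does. The dropped eigenvalues are harmless as long as $\nu\le\mu s^2$. If they reach $\mu$, the optimal number of $B$-products grows by a factor of order $\min\{a,1/s\}$. For $a\ge1/s$, the dependence on the principal angle thus changes from $1/s$ to $1/s^2$.

\section{Model problems}
\label{sec:models}

We evaluate the parameters for the two kinds of application considered in \cite{bg22}.

For the mixed Maxwell discretization of \cite{gs07}, $\ker(A)$ is the range of a discrete gradient $C$ with $m$ columns, and $B^T=MC$, where $M$ is the mass matrix. Hence $r=\nu=0$. For nonzero $u\in\ker(A)$ we have $Mu\in\range(B^T)$, so
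$$
\|Qu\|\ge\frac{u^TMu}{\|Mu\|}\ge\frac{\|u\|}{\sqrt{\operatorname{cond}(M)}} .
$$
On quasi-uniform meshes of width $\eta$, standard finite element estimates give $\operatorname{cond}(M)=O(1)$ and $a,b=O(1/\eta)$. Here the constants depend on the domain and the mesh family. Theorem \ref{thm:minres} then gives $O(\ell/\eta)$ products, whereas the general bound $O(ab\ell/s)$ gives $O(\ell/\eta^2)$. Multigrid methods use more than products with the blocks and lie outside our model.

On the central path of a linear program, the leading block is $X^{-1}Z$, where $X$ and $Z$ are the diagonal matrices of the primal variables and dual slacks. Suppose that the primal solution is unique and has $m-r$ positive entries, and let $E$ be spanned by their coordinates. The corresponding columns of $B$ are independent, so the angle is positive. After scaling the leading block to norm one, strict complementarity shows that $\nu\to0$ along the path while $\mu$ stays bounded away from zero. Thus $t_\nu=1$ near the solution, and the parameter $r$ counts the degenerate basic variables.

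\section{Conclusions}
\label{sec:concl}

For the classes $\sC$ and tolerances $\eps\le1/\kappa$, we have determined the number of products with each block that a saddle-point solver needs, within a factor $O(\log\kappa)$. For $r=0$ the bounds agree within a constant. Besides the principal angle and the spectra of the blocks, the cost depends on the excess rank and on the size of the dropped eigenvalues. The analysis also supplies a nearly optimal augmentation weight, $\gamma=\mu\max\{t_\nu,t_r\}^2$, together with the regularization $\tau=\gamma s^2$.

We do not know whether the factor $\log\kappa$ can be removed in general when $r>0$. We have not optimized the constants, and we have not studied rounding errors or the estimation of the parameters during the iteration.

\end{document}
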